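# Logarithmically Many Budgets Are Necessary in Reductions for the Submodular Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodular multiple knapsack problem (SMKP) asks for a packing of elements into $m$ bins that maximizes a monotone submodular function. Sun, Zhang and Zhang obtain a $(1-e^{-1}-\epsilon)$-approximation by rounding the budgets to $O(\log m)$ distinct values and calling a subroutine for identical bins. We study how much a better subroutine or a better reduction could gain. We give the algorithm an *exact* solver for the input objective under arbitrary costs and arbitrary bins with at most $r$ distinct budgets.

If $r=o(\log m)$, the solver is of no use: beating $1-e^{-1}$ by a constant takes $\exp(m^{\Omega(1)})$ adaptive queries on instances of size polynomial in $m$. In particular, solving the identical case exactly does not help with the general case. With polynomially many queries, the ratio can tend to $1$ if and only if $r=\omega(\log m)$. We also show that polynomially many calls to an exact solver for one bin cannot give a $0.736$-approximation for identical bins. All lower bounds are unconditional and hold for randomized algorithms.

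## 1 Introduction

An instance of the *submodular multiple knapsack problem* (SMKP) consists of $n$ elements with costs, $m$ bins with budgets, and a monotone submodular function $f$ on the elements. A set is feasible if it can be distributed among the bins without exceeding any budget. We seek a feasible set $OPT$ of largest value. In the *identical case*, all budgets are equal.

Fairstein, Kulik, Naor, Raz and Shachnai [5] gave a randomized $(1-e^{-1}-\epsilon)$-approximation for SMKP. Sun, Zhang and Zhang [9] reached the same ratio deterministically in two steps. They first solve the identical case. They then use the grouping technique of [5] to round the budgets to $O_\epsilon(\log m)$ distinct values, and call their identical-case algorithm repeatedly on marginal functions $f(\cdot\mid T)$.

The constant $1-e^{-1}$ is optimal with value queries, because it is optimal for one bin with unit costs [8]. That argument puts all of the difficulty inside the subroutine and says nothing about the reduction. It leaves open whether an exact subroutine for identical bins would give a ratio close to $1$ in general. It also leaves open whether a constant number of distinct budgets would do in place of $\log m$.

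We answer both questions in the negative. An *$r$-reduction* is a randomized, adaptive algorithm with unlimited computation that can make value queries, demand queries and *solver calls*. In a call, it chooses new costs and any number of bins with at most $r$ distinct budgets. It then receives an optimal packing for the input objective $f$. All three kinds of access count as queries. Calls can simulate marginal functions, so the algorithm of [9] with an exact subroutine is a $1$-reduction.

Our main theorem also allows calls to be *$W$-padded*. Such a call may contain dummy elements whose additive profits sum to at most $W\cdot f(OPT)$. Logarithms are to base $2$.

**Theorem 1.** *Fix $\epsilon\in(0,1/4]$ and let $m$ be sufficiently large. Suppose that $r\ge1$ and $W\ge0$ satisfy*
$$r\log\frac{W+2}{\epsilon}\le\frac{\epsilon}{600}\log m .$$
*Then no $r$-reduction with at most $\exp(m^{1/4})$ queries achieves ratio $1-e^{-1}+\epsilon$ on SMKP instances with $m$ bins and $O(m^8)$ elements, even if its calls are $W$-padded.*

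Thus an exact solver for $o(\log m)$ distinct budgets gives no better constant than the value oracle alone. The next theorem determines how many budgets are needed for a ratio tending to $1$.

**Theorem 2.** *Consider reductions without padding.*

*(a) For every fixed $C\ge1$ there is $\gamma=\Omega((C\log 2C)^{-4})$ with the following property. If $m$ is sufficiently large and $r\le C\log m$, then no $r$-reduction with at most $\exp(m^{1/4})$ queries achieves ratio $1-\gamma$ on instances with $m$ bins and $m^{O_C(1)}$ elements.*

*(b) For every integer $t\ge2$, one call with at most $1+t\log m$ distinct budgets achieves ratio $1-1/t$.*

Part (b) is a small sharpening of the grouping lemma of [5], included for comparison. Our last result concerns the first step of [9], which fills identical bins one at a time.

**Theorem 3.** *Let $m$ be sufficiently large. Suppose that a reduction makes at most $\exp(m^{1/4})$ queries and that each of its calls is unpadded and has a single bin. Then it does not achieve ratio $0.736$ on instances with $m$ identical bins and $O(m^8)$ elements.*

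### 1.1 Technique Overview

Lower bounds for value queries usually hide a random set $H$ on which the objective is unusually large. An exact solver defeats the usual constructions, since it returns $H$ as soon as $H$ is feasible for the call.

We therefore add many public sets, called *decoys*, which are slightly better than $H$. A large part of a decoy does not fit into the input bins. However, whenever a noticeable part of $H$ fits into the bins of a call, so does almost as much of some decoy. The solver then prefers the decoy, and its answer carries no information about $H$.

The elements are divided into levels, and each decoy is a line over a finite field restricted to a few levels. Two lines meet at most once, which keeps the objective submodular. Lines also sample well, so for any costs some decoy contains many cheap elements. What remains is a packing question: can the hidden elements in a packing be replaced by cheap elements from only a few levels?

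#### 1.1.1 The Identical Case

If the call has one bin, a single level suffices, namely the one with the best ratio of weight to cost. We use three levels whose input costs fill a bin exactly when taken together, but pack badly on their own.

#### 1.1.2 The General Case

We use $\Theta(\log m)$ levels. The number of hidden elements doubles from one level to the next, and their individual weight halves.

Consider a group of $b$ identical bins in a call. Levels with far more than $b$ hidden elements behave like a divisible material, so one of them can replace all the others. Levels with far fewer than $b$ hidden elements can also be replaced by one level, by giving each new element a bin of its own. Only a constant number of levels lie in between. Hence a call with $r$ distinct budgets can be answered by a decoy on $O(r)$ levels. Such a decoy is useless for the input instance when $r\ll\log m$.

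For Theorem 2(a) we space the levels more closely and use a sparsity argument for integer knapsacks.

### 1.2 Related Work

Multiple knapsack with additive profits has a PTAS [2], and one knapsack with a monotone submodular objective has a $(1-e^{-1})$-approximation [10]. The algorithms of [5, 9] were followed by extensions to several multiple knapsack constraints [6]. The closest result to ours is the grouping lemma of [5], which shows that $O_\epsilon(\log m)$ budgets suffice for a loss of $\epsilon$. We know of no earlier lower bound for reductions of this kind.

Badanidiyuru, Dobzinski and Oren [1] showed that a stronger oracle can break the $1-e^{-1}$ barrier: demand queries give $8/9-\epsilon$ for one knapsack. They also showed that solving that problem exactly takes exponentially many demand queries. Our solver does it in one call, so a lower bound against demand queries alone would not imply our theorems.

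We build on several known ideas. Hiding a random set is standard for value oracles [7, 8, 11]. Associating a small set of elements with each optimization query is in the spirit of the lower bound for XOS functions in [1]. Submodular functions with many nearly disjoint peaks were introduced by Dobzinski and Vondrák [3]. Their peaks are glued in on disjoint regions, whereas we use a product formula in which several peaks can be active at once. Lemma 8 uses the exchange argument of Eisenbrand and Shmonin [4].

### 1.3 Organization

Section 2 defines the model and constructs the objectives used in all three lower bounds. Section 3 proves Theorem 3. Section 4 proves Theorems 1 and 2(a). Section 5 lists open problems, and the appendix proves Theorem 2(b).

## 2 Preliminaries

All objectives are normalized, monotone and submodular. For a vector $p$ indexed by elements, we write $p(S)=\sum_{u\in S}p(u)$. The ratio of a randomized algorithm refers to its expected value. A *block* is a maximal set of bins with the same budget.

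A value query returns $f(S)$. A demand query specifies prices $\pi\ge0$ and asks to maximize $f(S)-\pi(S)$. A call specifies nonnegative costs and budgets and asks to maximize $f$ over the sets that can be packed. In the lower bounds, demand queries and calls return the list of *all* maximizers. This covers every tie-breaking rule that depends only on the query and that list.

An element can be excluded from a call by giving it a cost above all budgets. The objective $f(\cdot\mid T)$ is simulated by giving the elements of $T$ cost zero. In a padded call, the value of a set is the $f$-value of its original elements plus the profit of its dummies. We denote this extension by $f$ as well.

Some restriction on changing the objective is necessary. Let $B_1$ be the largest input budget, and delete all elements of greater cost. Take $m$ bins of budget $3B_1$. For each input bin $j$, add a dummy of cost $3B_1-B_j$ and profit at least $7f(OPT)$. No two dummies share a bin, and the content of a bin without a dummy splits into at most six feasible sets. So every optimal solution packs all dummies and solves the input instance. Thus padding with $W=O(m)$ reduces SMKP to the identical case. Theorem 1 shows that $W=m^{\Omega(1)}$ is required.

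### 2.1 Functions with Many Peaks

Define
$$\psi(x)=\begin{cases}1,&x\le0,\\(1-x)e^x,&0\le x\le1,\\0,&x\ge1.\end{cases}$$
This function is nonincreasing. The function $e^{-x}\psi(x)$ equals $e^{-x}$, $1-x$ and $0$ on the three ranges, so it is convex and nonincreasing. Moreover,
$$\psi(x+y)\le\psi(x)\psi(y)\quad(x,y\ge0),\qquad \psi(x)\le1-x^2/2\quad(0\le x\le1).\tag{1}$$
The first inequality follows from $1-x-y\le(1-x)(1-y)$. The second follows from $1-\psi(x)=\int_0^x ze^z\,dz$.

**Lemma 1.** *Let $p$ be a positive weight vector. Let $\mathcal A$ be a family of sets, any two of which share at most one element, and let $\tau_A>0$ for $A\in\mathcal A$. Put*
$$R(S)=e^{-p(S)}\prod_{A\in\mathcal A}\psi\big(p(S\cap A)-\tau_A\big).$$
*Then $1-R$ is normalized, monotone and submodular.*

*Proof.* Clearly $R(\emptyset)=1$ and $R$ is nonincreasing. Fix $S$ and distinct $u,v\notin S$. Regard $R$ as a function of $(x,y)\in\{0,1\}^2$, where $x$ and $y$ indicate whether $u$ and $v$ are added to $S$.

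Call a function $\phi$ on $\{0,1\}^2$ *good* if it is nonnegative and nonincreasing, and $\phi(0,y)-\phi(1,y)$ is nonincreasing in $y$. We must show that $R$ is good. A product of good functions $\phi,\chi$ is good, because
$$(\phi\chi)(0,y)-(\phi\chi)(1,y)=\big(\phi(0,y)-\phi(1,y)\big)\chi(0,y)+\phi(1,y)\big(\chi(0,y)-\chi(1,y)\big).$$

A nonnegative, nonincreasing function of one coordinate is good. If no member of $\mathcal A$ contains both $u$ and $v$, then $R$ is a product of such functions.

Otherwise exactly one member $A$ contains both. Merge its factor with $e^{-xp(u)-yp(v)}$. The result is a positive multiple of $e^{-z}\psi(z)$, evaluated at $z=p(S\cap A)-\tau_A+xp(u)+yp(v)$. It is good by convexity. Every remaining factor depends on at most one coordinate. ∎

### 2.2 Decoys and the Hidden Set

The construction has constants $\tau,\sigma,\eta,\delta\in(0,1)$ with $\delta\le\sigma$. We put $L=\ln(1/\eta)$. It also has the following parameters, which may depend on $m$:

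- a number of levels $d$ and an integer $1\le a\le d$;
- positive integers $k_1,\dots,k_d$ and positive weights $p_1,\dots,p_d$ with $\sum_i k_ip_i=1$ and $p_{\max}=\max_i p_i\le m^{-1/3}$.

Throughout, $m$ is sufficiently large in terms of the constants.

Let $K=\max\{2^d,\lceil1/\min_i p_i\rceil\}$. Then $K\ge m^{1/3}$ and $\sum_i k_i\le K$. Choose a prime $q\in[K^4,2K^4]$ and disjoint sets $C_1,\dots,C_d\subseteq\mathbb F_q$ of size $s=\lfloor q/d\rfloor$. *Level* $i$ is the set $N_i=C_i\times\mathbb F_q$, and its elements have weight $p_i$. The ground set $N=\bigcup_iN_i$ has at most $4K^8$ elements.

For each $I\subseteq[d]$ of size $a$, reserve $K$ slopes in $\mathbb F_q$, using different slopes for different sets $I$. This takes at most $K^2$ slopes. A *decoy* is the intersection of $\bigcup_{i\in I}N_i$ with a line whose slope is reserved for $I$. Each decoy meets $a$ levels, and two decoys share at most one element.

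To draw the *hidden set* $H$, sample $k_i$ uniform elements of $N_i$ for every $i$, all independently. Then condition on the event that the samples are distinct and no two lie in a common decoy. Thus $p(H)=1$.

Call a set $Z\subseteq N$ *thin* if $|Z\cap N_i|\le\delta|N_i|/2$ for every $i$.

**Lemma 2.** *For every fixed thin set $Z$, we have $\Pr[p(H\cap Z)>\delta]\le2\exp(-\delta^2m^{1/3}/2)$.*

*Proof.* At most $K^2$ lines with reserved slopes pass through a given point, and each contains a $1/q$ fraction of every level. So two given samples coincide or share a decoy with probability at most $K^2/q\le K^{-2}$. There are at most $K^2/2$ pairs. Hence the conditioning event has probability at least $1/2$.

Before conditioning, the total weight of the samples in $Z$ is a sum of independent variables with mean at most $\delta/2$. Their squared ranges sum to at most $\sum_i k_ip_i^2\le p_{\max}$. By Hoeffding's inequality, the sum exceeds $\delta$ with probability at most $\exp(-\delta^2/(2p_{\max}))$. ∎

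Define
$$R_0(S)=e^{-p(S)}\prod_{\text{decoys }A}\psi\big(p(S\cap A)-\tau\big),\qquad R_H(S)=R_0(S)\,\psi\big(p(S\cap H)-\sigma\big),$$
and
$$\begin{aligned}f_0(S)&=1-(1-\eta)\max\{\eta,R_0(S)\}-\eta R_0(S),\\ f_H(S)&=1-(1-\eta)\max\{\eta,R_H(S)\}-\eta R_0(S).\end{aligned}$$
Truncation and nonnegative combination preserve monotone submodularity. So both functions are valid objectives by Lemma 1. They satisfy $f_0\le f_H\le1$ and $f_0\le1-R_0$.

Since $p_{\max}\le\tau$, we have $1-R_0(\{u\})=1-e^{-p(u)}\le p(u)$. By submodularity,
$$\text{removing a set }D\text{ changes each of }R_0\text{ and }f_0\text{ by at most }p(D).\tag{2}$$

The input objective will be $f_H$. Call $S$ *revealing* if $f_H(S)\ne f_0(S)$. A revealing set $S\subseteq N$ satisfies
$$R_0(S)>\eta,\qquad p(S)<L,\qquad p(S\cap H)>\sigma.\tag{3}$$
A set $S$ that contains dummies is revealing exactly when $S\cap N$ is.

Given costs $c$, let $U_i$ consist of the $\lfloor\delta|N_i|/2\rfloor$ cheapest elements of $N_i$, with ties broken in a fixed order. The set $U(c)=\bigcup_iU_i$ is thin. Let $\theta_i$ be the largest cost in $U_i$. A *slot* of level $i$ is a placeholder of cost $\theta_i$ and weight $p_i$.

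In any packing, an element of $N_i\setminus U_i$ can be replaced by a slot of level $i$. The next lemma turns slots back into elements.

**Lemma 3.** *Fix costs $c$ and a set $S\subseteq N$ with $p(S)<L$. Consider slots of total weight $y$ from at most $a$ levels. After discarding some of them, we can replace the rest by distinct elements of no greater cost. These elements form a set $Y$ that lies in one decoy, is disjoint from $S$, and has $p(Y)\ge\min\{y,1\}$.*

*Proof.* Let $I$ be a set of $a$ levels that includes the levels of the slots. Choose one of the $q^2$ nonvertical lines uniformly at random. Its points in different columns are uniform and pairwise independent. So the number of its points in $U_i$ has mean $\mu_i=|U_i|/q\ge\delta s/4$ and variance at most $\mu_i$. By Chebyshev's inequality, this number is below $\mu_i/2$ with probability at most $16/(\delta s)$.

The number of lines for which this happens for some $i$ is therefore at most
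$$\frac{16dq^2}{\delta s}\le\frac{32d^2q}{\delta}<Kq,$$
where we used $d\le\log K$. There are $Kq$ lines with slopes reserved for $I$. Hence some decoy contains at least $\delta s/8\ge K^2$ elements of $U_i$ for every $i\in I$.

If $y>2$, discard slots until their weight lies in $[1,2]$. There are now at most $2K$ slots, and $|S|\le LK$. Since $K^2\ge(L+2)K$, each slot of level $i$ can be given its own element of $U_i\setminus S$ in the decoy. ∎

### 2.3 Hiding from the Solver

Fix a class of permitted calls that includes all unpadded calls with one bin. We say that the *exchange property* holds if the following is true for every permitted call, with costs $c$, and every hidden set $H$ with $p(H\cap U(c))\le\delta$:

> For every revealing set $S$ that is feasible for the call, some set $S'$ that is feasible for the call has $f_0(S')>f_H(S)$.

**Lemma 4.** *Suppose that the exchange property holds. Suppose also that the input costs and bins do not depend on $H$, that $f_0\le\alpha$ on their feasible sets, and that $H$ is always feasible with $f_H(H)\ge\alpha'$. Then a reduction with at most $\exp(m^{1/4})$ queries has ratio at most $(\alpha+o(1))/\alpha'$.*

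*Proof.* Fix the random bits and run the reduction on $f_0$. Stop it if it exceeds the query bound or makes a call that is not permitted. Treat its output as one more value query. Associate a thin set with each query:

- with a call with costs $c$, the set $U(c)$;
- with a demand query with prices $\pi$, the set $U(\pi)$;
- with a value query $S$, the set $S$ if $p(S)<L$, and the empty set otherwise.

In the last case, $p(S)<L$ gives $|S|\le LK$, so $S$ is indeed thin. None of these sets depends on $H$. By Lemma 2 and a union bound, with probability $1-o(1)$ each meets $H$ in weight at most $\delta$. We show that every query then has the same answer for $f_H$ as for $f_0$.

For a value query this follows from (3), since $\delta\le\sigma$.

For a call, no maximizer $S$ of $f_H$ is revealing, as otherwise $f_H(S')\ge f_0(S')>f_H(S)$. So $f_0$ and $f_H$ agree on every maximizer of $f_H$. Since $f_0\le f_H$ everywhere, they have the same maximum and the same maximizers.

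For a demand query, suppose that a maximizer $S$ of $f_H-\pi$ is revealing. Apply the exchange property to one bin with costs $\pi$ and budget $\pi(S)$. It gives a set of larger value and no larger price, a contradiction. As before, the maximizers coincide.

Thus, with probability $1-o(1)$, the run on $f_H$ is the same as the run on $f_0$ and its output is not revealing. Since $f_H\le1$, the expected value is at most $\alpha+o(1)$. Averaging over the random bits, the same bound holds for some fixed $H$. ∎

Theorems 1 and 3 use the *standard constants*
$$\tau=\eta=\epsilon,\qquad\sigma=2\epsilon,\qquad\delta=\epsilon^4/12,$$
where $0<\epsilon\le1/12$. A decoy $A$ is *heavy* for $S$ if $p(S\cap A)>\epsilon$. Let $J=\lceil2L/\epsilon\rceil$.

**Lemma 5.** *With the standard constants, the following hold.*

*(a) $f_H(H)\ge1-3\epsilon$.*

*(b) If $p(S)<L$, then fewer than $J$ decoys are heavy for $S$.*

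*(c) Let $S\subseteq N$ be revealing. Let $Y$ be a subset of a decoy that is disjoint from $S$ and has $p(Y)\ge p(S\cap H)-2\delta$. Then $f_0((S\setminus H)\cup Y)\ge f_H(S)+3\delta$.*

*Proof.* Part (a) follows from $R_H(H)\le e^{-1}\psi(1-2\epsilon)\le2\epsilon$ and $R_0\le1$.

For (b), $J$ heavy decoys would give $p(S)\ge J\epsilon-\binom J2p_{\max}\ge L$.

For (c), put $h=p(S\cap H)$ and $y=p(Y)$. Let $X_0$ consist of the elements of $S\cap H$ that lie in a heavy decoy. Each decoy contains at most one element of $H$, so $p(X_0)\le Jp_{\max}\le\delta$.

Let $T=(S\setminus H)\cup X_0$. Every decoy contributes the same factor to $R_0(T)$ as to $R_0(S)$. Indeed, a heavy decoy meets $T$ and $S$ in the same set, and any other decoy contributes $1$ to both. Let $\Pi$ be the product of these factors, so that $R_0(S)=e^{-p(S)}\Pi$.

For $x\ge0$ we have $\psi(x+y-\epsilon)\le\psi(x-\epsilon)\psi(y-\epsilon)$. This follows from monotonicity if $\min\{x,y\}\le\epsilon$, and from monotonicity and (1) otherwise. Apply it to the decoy containing $Y$, and apply monotonicity to all other decoys. With $g(z)=e^{-z}\psi(z-\epsilon)$, we get
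$$R_0(T\cup Y)\le e^{-p(S\setminus H)}\,\Pi\,g(y).$$
The function $g$ is nonincreasing and $1$-Lipschitz on $[0,\infty)$, so $g(y)\le g(h)+2\delta$. Also $h>2\epsilon$ by (3). Hence (1) gives
$$R_0(T\cup Y)\le R_0(S)\psi(h-\epsilon)+2\delta\le\psi(\epsilon)R_H(S)+2\delta.$$

Let $M=\max\{\epsilon,R_H(S)\}$. By (3), $M\le R_0(S)$. Removing $X_0$ and using (2),
$$R_0((S\setminus H)\cup Y)\le(1-\epsilon^2/2)M+3\delta\le M-\epsilon^3/4.$$
Therefore
$$f_0((S\setminus H)\cup Y)\ge1-(1-\epsilon)M-\epsilon\big(R_0(S)-\epsilon^3/4\big)=f_H(S)+3\delta.\qquad∎$$

## 3 The Identical Case

The input has $m$ bins of budget $41$. There are $d=3$ levels, whose elements cost $21$, $14$ and $6$. We take $a=1$, $k_i=m$ and $p_i=w_i/m$, where
$$(w_1,w_2,w_3)=(0.555,\ 0.325,\ 0.12).$$
We use the standard constants with $\epsilon=10^{-4}$. Here $K\le9m$, so there are $O(m^8)$ elements. The hidden set is feasible, with one element of each level in every bin.

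**Lemma 6.** *Every feasible set $S$ of this instance has $f_0(S)\le0.73567$.*

*Proof.* The table lists the maximal ways $(n_1,n_2,n_3)$ to fill one bin.

| $(n_1,n_2,n_3)$ | $(1,1,1)$ | $(1,0,3)$ | $(0,2,2)$ | $(0,1,4)$ | $(0,0,6)$ |
|---|---|---|---|---|---|
| $\sum_i n_iw_i$ | 1 | 0.915 | 0.89 | 0.805 | 0.72 |
| $\prod_i(1-n_iw_i)$ | 0.26433 | 0.2848 | 0.266 | 0.351 | 0.28 |

Let $x_i=p(S\cap N_i)$. The vector $x$ is dominated by an average of the five vectors $(n_iw_i)_{i\le3}$. In particular, $p(S)\le1<L$. The function $\prod_i(1-x_i)$ is decreasing and log-concave on $[0,1)^3$, so its value at $x$ is at least $0.26433$.

Let $A_1,\dots,A_j$ be the heavy decoys in level $i$. By Lemma 5(b), $j<J$, and hence
$$x_i\ge\sum_{l=1}^jp(S\cap A_l)-\binom j2p_{\max}\ge\sum_{l=1}^j\big(p(S\cap A_l)-\epsilon\big).$$
By (1), the factors of these decoys in $R_0(S)$ have product at least $\psi(x_i)$. Thus
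$$R_0(S)\ge\prod_ie^{-x_i}\psi(x_i)=\prod_i(1-x_i).$$
The lemma follows from $f_0\le1-R_0$. ∎

*Proof of Theorem 3.* We check the exchange property for a call with one bin and costs $c$. Let $S$ be feasible and revealing, and let $X=(S\cap H)\setminus U(c)$. Choose a level $i$ that minimizes $\theta_i/p_i$. Then $c(X)\ge p(X)\theta_i/p_i$. So we can replace $S\cap H$ by $\lfloor p(X)/p_i\rfloor$ slots of level $i$. Their weight is at least
$$p(S\cap H)-\delta-p_{\max}\ge p(S\cap H)-2\delta.$$
Lemmas 3 and 5(c) now give a feasible set $S'$ with $f_0(S')>f_H(S)$.

By Lemmas 4, 5(a) and 6, the ratio is at most $(0.73567+o(1))/0.9997<0.736$. ∎

## 4 The General Case

### 4.1 The Instances

Fix an integer $\lambda\ge1$ and set
$$\ell=\Big\lfloor\frac{\log m}{3}\Big\rfloor,\qquad d=\lambda\ell,\qquad k_i=\lceil2^{\ell+i/\lambda}\rceil,\qquad p_i=\frac1{dk_i}.$$
For large $m$ we have $p_{\max}\le m^{-1/3}$ and $\sum_i k_i\le d\,2^{2\ell}\le m$. Also $K\le m^\lambda$, so there are at most $4m^{8\lambda}$ elements. The hidden set has weight $1/d$ in every level.

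Elements of level $i$ cost $2d+1-i$. For each $i$, there are $k_i$ bins of budget $2d+1-i$, which we call the bins of class $i$. The remaining bins have budget $1$ and can hold nothing.

A bin of class $i$ holds at most one element, and that element has level at least $i$. So $H$ is feasible, and every feasible set has weight at most $\sum_i k_ip_i=1$. Consequently,
$$\text{if }S\text{ is feasible and }p(S\cap A)\le\tau\text{ for every decoy }A,\text{ then }f_0(S)\le1-e^{-1}.\tag{4}$$

### 4.2 Few Distinct Budgets

In this subsection $\lambda=1$, so $k_{i+1}=2k_i$. The weight of a dummy element is defined to be its profit.

**Lemma 7.** *Consider a call with costs $c$ and at most $r\le d$ blocks. Let $S$ be a feasible set of total weight at most $P$, let $X=(S\cap H)\setminus U(c)$, and let $t\ge1$ be an integer. There are a set $D\subseteq S\setminus H$ and a collection of slots such that:*

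1. *the slots and $(S\setminus H)\setminus D$ can be packed together;*
2. *$D$ has weight at most $2^{-t}P$;*
3. *the slots have weight at least $p(X)-2^{-t}(P+1)$;*
4. *the slots come from at most $r(2t+2)$ levels.*

*Proof.* Take a packing of $S$ and remove the elements of $H\cap U(c)$. We treat each block separately. For a block of $b$ bins, call level $i$ *fine* if $k_i\ge2^tb$, *coarse* if $k_i\le2^{-t}b$, and *critical* otherwise. At most $2t$ levels are critical.

**Step 1: critical levels.** Replace each element of $X$ in the block whose level is critical by a slot of the same level.

**Step 2: fine levels.** If there are fine levels, let $i$ minimize $\theta_i/p_i$ among them. Suppose that the fine elements of $X$ in some bin have weight $\mu$. Their cost is at least $\mu\theta_i/p_i$, so we can replace them by $\lfloor\mu/p_i\rfloor$ slots of level $i$. Do this in every bin of the block. The weight does not increase, and it decreases by at most $bp_i\le2^{-t}/d$.

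**Step 3: coarse levels.** Suppose that the elements of $X$ still in the block come from $j\ge1$ levels, all of which are coarse. Their total weight is at most $j/d$. Let $i$ be the smallest of these levels. Since the counts double from level to level, $2^{j-1}k_i\le2^{-t}b$. Hence
$$jk_i\le2^{-t}b.$$
Remove these elements of $X$. Then empty the $jk_i$ bins of the block whose current contents weigh least, and put one slot of level $i$ in each.

These slots fit, because the block held an element of $N_i\setminus U_i$. They weigh $j/d$ in total, which makes up for the removed elements of $X$. The discarded contents of the emptied bins weigh at most a $2^{-t}$ fraction of the original weight of the block.

Let $D$ be the set of elements of $S\setminus H$ discarded in Step 3, over all blocks. The discarded elements and slots together weigh at most $2^{-t}P$. Step 2 loses at most $r2^{-t}/d\le2^{-t}$ in total. Each block uses at most $2t$ critical levels, one fine level and one coarse level. ∎

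*Proof of Theorem 1.* Write the parameter of the theorem as $3\epsilon$, so that $\epsilon\le1/12$. Put $\Lambda=\log((W+2)/\epsilon)$. Then $4\le\Lambda\le2\log((W+2)/(3\epsilon))$, and the hypothesis gives $r\Lambda\le(\epsilon/100)\log m$.

Use the instance of Section 4.1 with $\lambda=1$, the standard constants, and $a=\lfloor\epsilon d/2\rfloor$. Since $f_H\le1$, it suffices to permit all calls with at most $r$ blocks and dummy profit at most $W$.

Let $t=\lceil\log((L+W+1)/\delta)\rceil$. We have $(L+W+1)/\delta\le(W+2)/\epsilon^6$, so $t\le6\Lambda+1$. Therefore, for large $m$,
$$r(2t+2)\le13r\Lambda\le0.13\,\epsilon\log m\le a.$$

To check the exchange property, let $S$ be revealing and feasible for a permitted call. By (3), its weight, including dummies, is at most $L+W$. Lemma 7 gives a set $D$ of weight at most $\delta$, and slots from at most $a$ levels of weight at least $p(S\cap H)-2\delta$.

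Apply Lemma 3 to these slots and $S\cap N$, and let $Y$ be the resulting set. Then $S'=((S\setminus H)\setminus D)\cup Y$ is feasible for the call. By (2) and Lemma 5(c), applied to $S\cap N$,
$$f_0(S')\ge f_0((S\setminus H)\cup Y)-\delta\ge f_H(S)+2\delta.$$

Now let $S$ be feasible for the input instance. It has at most $k_1+\dots+k_i\le2k_i$ elements of level $i$, so $p(S\cap N_i)\le2/d$. Every decoy $A$ thus has $p(S\cap A)\le2a/d\le\epsilon$. By (4), $f_0(S)\le1-e^{-1}$.

Lemmas 4 and 5(a) bound the ratio by
$$\frac{1-e^{-1}+o(1)}{1-3\epsilon}<1-e^{-1}+3\epsilon.\qquad∎$$

### 4.3 Logarithmically Many Distinct Budgets

When $r=C\log m$, the critical levels of Lemma 7 can cover all levels. We need a bound that does not depend on how closely the levels are spaced.

**Lemma 8.** *Any collection of slots of total weight $V>0$ can be replaced by a collection of no greater cost and of weight at least $(1-2\delta)V$ that uses at most $2\log(1/\delta)+2$ levels.*

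*Proof.* Call level $i$ *large* if $p_i\ge\delta V$, and *small* otherwise. As in Step 2 above, replace all slots of small levels by slots of the small level that minimizes $\theta_i/p_i$. This loses weight at most $\delta V$.

There are at most $1/\delta$ slots of large levels. Give each large level the rounded weight $v_i=\lfloor p_i/(\delta^2V)\rfloor\ge1$. Let $v\le\delta^{-2}$ be the total rounded weight of the large slots. Consider the nonnegative integer vectors $x$ on the large levels with $\sum_i v_ix_i=v$. Among those of minimum cost, take the lexicographically largest. Its true weight is at least $\delta^2Vv$, which falls short of the original weight of the large slots by at most $\delta V$.

Suppose that two different subsets of the support of $x$ have the same rounded weight. Let $z\ne0$ be the difference of their indicator vectors. Both $x+z$ and $x-z$ are nonnegative and have rounded weight $v$. Since $x$ has minimum cost, both have the same cost as $x$. One of them is lexicographically larger than $x$, a contradiction.

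Thus the subsets of the support have distinct rounded weights in $\{0,\dots,v\}$. The support therefore has size at most $\log(\delta^{-2}+1)\le2\log(1/\delta)+1$. ∎

*Proof of Theorem 2(a).* Choose an integer $\lambda=O(C\log2C)$ with $\lambda\ge7C(4\log\lambda+24)$. Use the instance of Section 4.1 with $a=\lfloor d/2\rfloor$ and the constants
$$\Delta=\frac1{6\lambda},\qquad\delta=\frac{\Delta^2}{50},\qquad\tau=1-\Delta,\qquad\sigma=1-\delta,\qquad\eta=e^{-1}\psi(\delta).$$

We first check the exchange property. Let $S$ be revealing and feasible for a call with costs $c$. Then $X=(S\cap H)\setminus U(c)$ has weight at least $1-2\delta$.

Fix a packing of $X$. In each block that meets $X$, take the bin whose content weighs most. Replace its elements by slots, apply Lemma 8, and use the result as the new content of every bin in the block. The slots have total weight at least $(1-2\delta)^2\ge1-4\delta$. For large $m$, the number of levels used is at most
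$$r\big(2\log(1/\delta)+2\big)\le C(4\log\lambda+24)\log m\le\frac{\lambda\log m}{7}\le a.$$

By Lemma 3, some subset $Y$ of a decoy is feasible for the call and has $p(Y)\ge1-4\delta$. Using (1) and $\Delta-4\delta\ge\Delta/2$,
$$R_0(Y)\le e^{-1+4\delta}\psi(\Delta-4\delta)\le e^{-1+4\delta-\Delta^2/8}\le e^{-1-2\delta}\le e^{-1}(1-\delta)\le\eta.$$
Hence $f_0(Y)\ge1-\eta$. On the other hand, $R_0(S)>\eta$ by (3), so $f_H(S)<1-\eta$. This proves the exchange property.

Next, let $S$ be feasible for the input instance and let $A$ be a decoy. The bins of any one class hold weight at most $1/d$. Suppose that $A$ does not meet level $i$. If $i=d$, the bins of class $i$ hold no element of $A$. If $i<d$, the elements of $A$ in these bins weigh at most
$$k_ip_{i+1}\le\frac{2^{-1/\lambda}+2^{-\ell}}{d}\le\frac1d\Big(1-\frac1{3\lambda}\Big),$$
since $2^{-1/\lambda}\le1-1/(2\lambda)$ and $\ell$ is large. The decoy misses at least half of the levels, so $p(S\cap A)\le1-\Delta=\tau$. By (4), $f_0(S)\le1-e^{-1}$.

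Finally, $R_0(H)\le e^{-1}$ and $R_H(H)\le\eta$. By (1), $e^{-1}-\eta\ge\delta^2/(2e)$, so
$$f_H(H)\ge1-e^{-1}+(1-\eta)(e^{-1}-\eta)\ge1-e^{-1}+\delta^2/9.$$
Put $\gamma=\delta^2/9=\Omega(\lambda^{-4})$. By Lemma 4, the ratio is at most
$$\frac{1-e^{-1}+o(1)}{1-e^{-1}+\gamma}<1-\gamma.\qquad∎$$

## 5 Conclusion

The barrier $1-e^{-1}$ for SMKP has a second cause besides the hardness of a single knapsack. It persists when the input objective can be optimized exactly over any bins with $o(\log m)$ distinct budgets. In this model, the reduction of [9] to the identical case has the best possible constant, and the logarithmic number of blocks in [5] cannot be avoided.

Three questions remain open.

- Does a solver for $\rho\log m$ budgets beat $1-e^{-1}$ for every constant $\rho>0$?
- With $C\log m$ budgets, the loss lies between $\Omega((C\log2C)^{-4})$ and $O(1/C)$. What is its true order?
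- For identical bins and an exact one-bin solver, the best constant lies between $1-e^{-1}$ and $0.736$. Is it larger than $1-e^{-1}$?

## A One Call with Logarithmically Many Budgets

We prove Theorem 2(b) by grouping and shifting, as in [5], with groups that grow geometrically.

Sort the budgets so that $B_1\ge\dots\ge B_m$. Split the bins into consecutive groups, where a group that starts at position $j$ ends at position $\min\{m,j+\lfloor j/t\rfloor\}$. The starting positions grow by a factor of at least $1+1/t\ge2^{1/t}$, so there are at most $1+t\log m$ groups. Lower every budget to the smallest budget in its group and call the solver. Its answer is feasible for the input.

Let $S_1,\dots,S_m$ be an optimal packing of the input, and split the positions into residue classes modulo $t$. By submodularity, the losses from deleting the sets of a single class sum, over the $t$ classes, to at most $f(OPT)$. Delete a class whose loss is at most $f(OPT)/t$, and move the remaining sets forward without changing their order.

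A remaining set $S_j$ moves to a position $j'\le j-\lfloor j/t\rfloor$. The group containing $j'$ ends no later than $j'+\lfloor j'/t\rfloor\le j$. So the lowered budget at position $j'$ is at least $B_j$, and $S_j$ fits. The call therefore has optimum at least $(1-1/t)f(OPT)$. ∎
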